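# A Second-Moment Proof of the Mini-Batch Bound for the Stein Neural Sampler

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main theorem of Hu et al. (2018), which bounds the error of a neural sampler trained on the empirical kernelized Stein discrepancy. The known route controls the generator by passing an exponential moment through its layers. We use only first and second moments for this. One elementary comparison removes both the Stein kernel and the activations, and the square root of the depth appears as the standard deviation of a random walk. The dependence on batch size, depth and weight norms is preserved, and the dimension factor drops from $d\,2^d$ to $d^2$.

## 1 Introduction

A basic question about any trained sampler is whether a small training loss can be believed. The KSD neural sampler of Hu et al. (2018) pushes noise through a network and minimizes the kernelized Stein discrepancy (KSD) of a batch of $n$ outputs. Their main theorem states that the minimized loss is within $O(n^{-1/2})$ of the best population value, whatever the width of the network.

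Their argument rests on four imported results: a tail bound for U-statistics, McDiarmid's inequality, a multivariate contraction inequality, and the complexity bound of Golowich et al. (2018). The last carries most of the difficulty. Its proof applies the Ledoux–Talagrand theorem for convex functions inside an exponential moment. It then absorbs a factor two per layer by a further concentration estimate and a tuned parameter.

This note gives a proof with fewer ingredients.

- **One comparison.** The same two-point inequality handles the kernel and every layer. We need neither the convex form of the Ledoux–Talagrand theorem nor Khintchine's inequality.
- **No exponential moments in the generator bound.** Each layer adds one step to a random walk, and only the variance of the walk matters.
- **One concentration inequality.** Bounded differences enters only at the end, to turn expectations into probabilities.

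Section 2 fixes notation, Section 3 explains the idea and states the theorem, and Section 4 discusses earlier work. The supplementary material contains the whole proof, including a proof of each lemma used.

## 2 Background

**Kernelized Stein Discrepancy.** Let $q$ be a density on $\mathbb R^d$ with score $S_q=\nabla\log q$, and let $k$ be a smooth positive definite kernel. The Stein kernel (Liu et al., 2016) is the symmetric function
$$
u_q(x,x')=S_q(x)^\top k(x,x')S_q(x')+S_q(x)^\top\nabla_{x'}k(x,x')+\nabla_xk(x,x')^\top S_q(x')+\operatorname{tr}\nabla_x\nabla_{x'}k(x,x').
$$
One sets $\mathrm{KSD}(p,q)=\mathbb E\,u_q(x,x')$ for independent $x,x'\sim p$.

**Norm-Bounded Generators.** A generator of depth $D$ is a map
$$
G_\theta(z)=W_D\,\sigma_{D-1}(W_{D-1}\cdots\sigma_1(W_1z)),\qquad\theta=(W_1,\dots,W_D).
$$
The activations are fixed and act coordinatewise. They are 1-Lipschitz and positively homogeneous, as the ReLU is. We call $G_\theta$ *admissible* if $\|W_j\|_F\le M_j$ for $j<D$ and each row of $W_D$ has Euclidean norm at most $M_D$. This covers the case $\|W_D\|_F\le M_D$. The noise satisfies $\|z\|_2\le B$, the law of $G_\theta(z)$ is $p_\theta$, and
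$$
R=B\prod_{j=1}^DM_j .
$$

**Empirical and Population Loss.** For independent noise vectors $z_1,\dots,z_n$ with a common law, $n\ge2$, put
$$
U(\theta)=\frac1{n(n-1)}\sum_{i\ne j}u_q\big(G_\theta(z_i),G_\theta(z_j)\big),\qquad T(\theta)=\mathbb E\,U(\theta)=\mathrm{KSD}(p_\theta,q).
$$
Let $\hat\theta$ and $\theta^*$ minimize $U$ and $T$ over a parameter set $\Theta$, and write $\widehat{\mathrm{KSD}}(p_{\hat\theta},q)=U(\hat\theta)$.

**Notation.** *Signs* are independent uniform $\pm1$ variables. For a vector $a$, the operations $|a|$, $a^+=\max(a,0)$ and $a^-=\max(-a,0)$ are coordinatewise.

## 3 Error of the KSD neural sampler

### 3.1 Methodology

Record the values of a neuron on the batch as a vector $a$. Every activation above has the form $\alpha a+\beta|a|$, so only the absolute value needs attention. The next layer may use either $|a|$ or $-|a|$. Treating these two options separately is what costs a factor two per layer.

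We treat them together. Let $\rho(a)$ be the first entry of $a$ of largest modulus. The map
$$
a\longmapsto\operatorname{sign}(\rho(a))\,|a|
$$
is odd, so it produces both options as $a$ ranges over a symmetric set. Its $i$-th coordinate is a 1-Lipschitz function of the pair $(a_i,\rho(a))$ in the maximum norm. Removing the map therefore costs only an added term $Z\rho(a)$, where $Z$ is a fresh sum of signs. These centered terms accumulate like a random walk, which gives $\sqrt D$.

### 3.2 Mini-batch error bound

Let $\mathcal X_0=\{G_\theta(z):\theta\in\Theta,\ \|z\|_2\le B\}$ be the set of possible samples.

**Theorem 1.** *Suppose every $G_\theta$, $\theta\in\Theta$, is admissible, and*
$$
|u_q(x,y)-u_q(x',y)|\le L\|x-x'\|_1\qquad(x,x',y\in\mathcal X_0).
$$
*Let $b$ be the supremum of the left side, so that $b\le2dLR$, and let*
$$
\eta=34\,d^2LR\sqrt{D/n}.
$$
*For every $\epsilon>0$, with probability at least $1-2e^{-n\epsilon^2/2}$,*
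$$
\big|\widehat{\mathrm{KSD}}(p_{\hat\theta},q)-\mathrm{KSD}(p_{\theta^*},q)\big|\le\eta+b\epsilon,\tag{1}
$$
*and with probability at least $1-e^{-n\epsilon^2/2}$,*
$$
\mathrm{KSD}(p_{\hat\theta},q)\le\mathrm{KSD}(p_{\theta^*},q)+\eta+2b\epsilon.\tag{2}
$$

**Remark.** Hu et al. work implicitly with $b\le1$, since their proof takes the effect of changing one sample to be at most $2/n$. On that scale, (1) implies the theorem in their Section 3.2, which has $5\epsilon$ and failure probability $3e^{-n\epsilon^2/2}$. Likewise, (2) implies the excess-loss bound reached in their supplementary proof, which has $4\epsilon$ and $2e^{-n\epsilon^2/2}$. (The restatement preceding that proof displays $\epsilon$, which is (2) on the scale $b\le1/2$.) Their complexity term has order $d\,2^dLR\sqrt{D/n}$, so $\eta$ is no larger up to an absolute constant. The remark after our proof shows that the scale $b$ cannot be left out.

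## 4 Related work

Error bounds for generators trained on a kernel U-statistic go back to Dziugaite et al. (2015). Maurer and Pontil (2019) and Ni and Huo (2024) treat broader families of statistics. They reduce the problem to a complexity measure of the generator class, which must then be estimated separately. Yu et al. (2026) analyze a different empirical KSD through covering numbers.

The shortest proof of Theorem 1 that we can assemble from the literature has four parts: the pairing argument of Hoeffding (1963), as used by Clémençon et al. (2008); the vector contraction inequality of Maurer (2016); the bound of Golowich et al. (2018); and the inequality of McDiarmid (1989). We keep the first and the last. Pairing also avoids a step in Hu et al. where the sample $G_\theta(z_n)$ is held fixed although it varies with $\theta$.

From the second part we keep only the two-point computation, which is due to Meir and Zhang (2003) and, for vectors, to Maurer. It is our Lemma 1. Stating it in the maximum norm makes Khintchine's inequality unnecessary, at the price of $d^2$ in place of $d^{3/2}$.

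The main saving is in the third part, which we deduce from that same lemma. Up to its constant, the statement of Lemma 2 is that of Golowich et al. The related bounds of Barron and Klusowski (2019) and Sellke (2023) also proceed through exponential moments. Shamir (2026) uses compression to cover more general activations, with a slower rate in $n$.

The reduction of a layer to single neurons comes from Neyshabur et al. (2015), who also observed that the exponential loss in depth can be avoided for odd activations. The step we have not seen elsewhere is making the absolute value odd by means of $\rho$, together with the resulting recursion (5).

## 5 Conclusion

The mini-batch bound for the KSD neural sampler follows from Jensen's inequality, a two-point comparison and bounded differences. The proof uses only the symmetry and Lipschitz continuity of $u_q$, so it applies to any pairwise training loss with these properties.

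## References

- A. R. Barron and J. M. Klusowski. Complexity, statistical risk, and metric entropy of deep nets using total path variation. arXiv:1902.00800, 2019.
- S. Clémençon, G. Lugosi and N. Vayatis. Ranking and empirical minimization of U-statistics. *Ann. Statist.* 36, 2008.
- G. K. Dziugaite, D. M. Roy and Z. Ghahramani. Training generative neural networks via maximum mean discrepancy optimization. arXiv:1505.03906, 2015.
- N. Golowich, A. Rakhlin and O. Shamir. Size-independent sample complexity of neural networks. *COLT*, 2018. arXiv:1712.06541.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.
- T. Hu, Z. Chen, H. Sun, J. Bai, M. Ye and G. Cheng. Stein neural sampler. arXiv:1810.03545, 2018.
- M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- Q. Liu, J. Lee and M. Jordan. A kernelized Stein discrepancy for goodness-of-fit tests. *ICML*, 2016.
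- A. Maurer. A vector-contraction inequality for Rademacher complexities. arXiv:1605.00251, 2016.
- A. Maurer and M. Pontil. Uniform concentration and symmetrization for weak interactions. arXiv:1902.01911, 2019.
- C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.
- R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *JMLR* 4, 2003.
- B. Neyshabur, R. Tomioka and N. Srebro. Norm-based capacity control in neural networks. arXiv:1503.00036, 2015.
- Y. Ni and X. Huo. A uniform concentration inequality for kernel-based two-sample statistics. arXiv:2405.14051, 2024.
- M. Sellke. On size-independent sample complexity of ReLU networks. arXiv:2306.01992, 2023.
- O. Shamir. A sample complexity bound for deep neural networks with Frobenius and operator norm constraints. arXiv:2612.08890, 2026.
- L. Yu, Z. Cheng, S. Zhang and C. Zhang. A kernel approach for semi-implicit variational inference. arXiv:2601.12023, 2026.

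## Supplementary Materials

### S.1 Proof of Theorem 1

**Lemma 1** (Comparison; after Meir and Zhang, 2003, and Maurer, 2016). *Let $c,g_1,\dots,g_m:I\to\mathbb R$ and $v_1,\dots,v_m:I\to\mathbb R^K$ be bounded functions on a set $I$, with*
$$
|g_i(s)-g_i(t)|\le\|v_i(s)-v_i(t)\|_\infty\qquad(s,t\in I).
$$
*If $\xi_i$ are signs and $\zeta_i$ are independent vectors of $K$ signs, then*
$$
\mathbb E\sup_{t}\Big[c(t)+\sum_i\xi_ig_i(t)\Big]\le\mathbb E\sup_{t}\Big[c(t)+\sum_i\langle\zeta_i,v_i(t)\rangle\Big].
$$

*Proof.* First let $m=1$. Any $v\in\mathbb R^K$ has coordinates $v_\ell=\mathbb E[\zeta_\ell\langle\zeta,v\rangle]$, so $\|v\|_\infty\le\mathbb E|\langle\zeta,v\rangle|$. Hence
$$
\begin{aligned}
2\,\mathbb E\sup_t[c(t)+\xi g(t)]&=\sup_{s,t}\,[c(s)+c(t)+g(s)-g(t)]\\
&\le\mathbb E\sup_{s,t}\big[c(s)+c(t)+|\langle\zeta,v(s)-v(t)\rangle|\big]\\
&=2\,\mathbb E\sup_t[c(t)+\langle\zeta,v(t)\rangle].
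\end{aligned}
$$
In the last step the absolute value is dropped by symmetry in $s,t$, and $-\zeta$ has the law of $\zeta$. For general $m$, replace the terms one at a time, conditioning on the others and absorbing them into $c$. ∎

**Lemma 2** (Generator bound). *Fix $z_1,\dots,z_m$ with $\|z_i\|_2\le B$. With the supremum over admissible real-valued networks $f$ of depth $D$ and any widths,*
$$
\mathbb E\sup_f\sum_{i=1}^m\xi_if(z_i)\le R\sqrt{6Dm}.
$$

*Proof.* By homogeneity, assume $B=M_1=\dots=M_D=1$. Let $A_j\subset[-1,1]^m$ consist of the vectors $(f(z_i))_{i\le m}$ given by admissible real-valued networks of depth $j$. Then $0\in A_j=-A_j$. For $\mu,\nu\ge0$ define
$$
\Psi_{\mu,\nu}(a)=\langle\xi,a\rangle+\mu\|a^+\|_\infty+\nu\|a^-\|_\infty,\qquad H_j(\mu,\nu)=\mathbb E\sup_{a\in A_j}\Psi_{\mu,\nu}(a).
$$
We prove by induction that
$$
H_j(\mu,\nu)\le\sqrt{3(\mu^2+\nu^2+2jm)}.\tag{3}
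$$
The lemma is the case $j=D$, $\mu=\nu=0$. For $j=1$ we have
$$
H_1(\mu,\nu)\le\mathbb E\Big\|\sum_i\xi_iz_i\Big\|_2+\mu+\nu\le\sqrt m+\mu+\nu,
$$
and (3) follows by Cauchy–Schwarz.

*Reduction to the absolute value.* A network of depth $j+1$ has the form $\sum_\ell r_\ell\,\sigma_j(w_\ell^\top h(z))$. Here $h$ is the input to layer $j$, the $w_\ell$ are the nonzero rows of $W_j$, and $\|r\|_2\le1$. Normalize these rows and put $\lambda_\ell=r_\ell\|w_\ell\|_2$. This writes each element of $A_{j+1}$ as
$$
\sum_\ell\lambda_\ell\,\sigma_j(a^{(\ell)}),\qquad a^{(\ell)}\in A_j,\qquad\sum_\ell|\lambda_\ell|\le\|r\|_2\|W_j\|_F\le1.
$$
Also $\sigma_j(x)=\alpha x+\beta|x|$ with $|\alpha|+|\beta|=\max(|\sigma_j(1)|,|\sigma_j(-1)|)\le1$. Since $\Psi_{\mu,\nu}$ is subadditive and positively homogeneous,
$$
H_{j+1}(\mu,\nu)\le|\alpha|\,H_j(\mu,\nu)+|\beta|\;\mathbb E\sup_{a\in A_j,\,\pm}\Psi_{\mu,\nu}(\pm|a|).\tag{4}
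$$

*Removing the absolute value.* Let $\rho(a)$ be the first entry of $a$ of largest modulus, and put $\tilde a=\operatorname{sign}(\rho(a))|a|$. Since $\rho(-a)=-\rho(a)$, the vectors $\tilde a$ with $a\in A_j$ are exactly the vectors $\pm|a|$ in (4). They satisfy $\|\tilde a^\pm\|_\infty=\rho(a)^\pm$ and
$$
|\tilde a_i-\tilde a'_i|\le\max\big\{|a_i-a'_i|,\ |\rho(a)-\rho(a')|\big\}.
$$
Indeed, if $\rho(a)\rho(a')<0$, the left side is $|a_i|+|a'_i|\le|\rho(a)-\rho(a')|$. Otherwise it is $\big||a_i|-|a'_i|\big|\le|a_i-a_i'|$.

Apply Lemma 1 with $g_i(a)=\tilde a_i$, $v_i(a)=(a_i,\rho(a))$ and $c(a)=\mu\rho(a)^++\nu\rho(a)^-$. Writing $Z$ for a sum of $m$ signs independent of $\xi$, we get
$$
\mathbb E\sup_{a\in A_j}\Psi_{\mu,\nu}(\tilde a)\le\mathbb E\sup_{a\in A_j}\big[\langle\xi,a\rangle+(\mu+Z)\rho(a)^++(\nu-Z)\rho(a)^-\big].
$$
As $0\le\rho(a)^\pm\le\|a^\pm\|_\infty$, the bracket is at most $\Psi_{|\mu+Z|,|\nu-Z|}(a)$. Thus (4) gives
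$$
H_{j+1}(\mu,\nu)\le|\alpha|\,H_j(\mu,\nu)+|\beta|\;\mathbb E\,H_j(|\mu+Z|,|\nu-Z|).\tag{5}
$$
Finally, $\mathbb E[(\mu+Z)^2+(\nu-Z)^2]=\mu^2+\nu^2+2m$. Inserting (3) in (5) and using concavity of the square root proves (3) for $j+1$. ∎

**Lemma 3** (Bounded differences; McDiarmid, 1989). *Let $F$ be a measurable function of independent $z_1,\dots,z_n$ that moves by at most $2\gamma/n$ when one argument is changed. Then $\mathbb P(F>\mathbb EF+\gamma\epsilon)\le e^{-n\epsilon^2/2}$ for all $\epsilon>0$.*

*Proof.* Assume $\gamma>0$, since otherwise $F$ is constant. Given the past, each increment of the martingale $\mathbb E[F\mid z_1,\dots,z_i]$ is centered and lies in an interval of length $2\gamma/n$. The second derivative of its conditional log-moment generating function is the variance of a law on that interval, hence at most $\gamma^2/n^2$. Therefore $\mathbb Ee^{\lambda(F-\mathbb EF)}\le e^{\lambda^2\gamma^2/(2n)}$. Apply Markov's inequality with $\lambda=n\epsilon/\gamma$. ∎

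**Proof of Theorem 1.** Let $\Delta=\sup_\theta[T(\theta)-U(\theta)]$. The functions involved are continuous in $\theta$, so all suprema can be taken over a countable dense subset of $\Theta$ and are measurable.

We first show $\mathbb E\Delta\le\eta$. Put $m=\lfloor n/2\rfloor\ge n/3$ and
$$
g_i(\theta)=u_q\big(G_\theta(z_{2i-1}),G_\theta(z_{2i})\big),\qquad i=1,\dots,m.
$$
These are independent, identically distributed functions with mean $T$. Averaging $m^{-1}\sum_ig_i$ over all permutations of the batch gives $U$. Let $g_i'$ be independent copies of the $g_i$. Two applications of Jensen's inequality, followed by the symmetry of $g_i'-g_i$, give
$$
m\,\mathbb E\Delta\le\mathbb E\sup_\theta\sum_i(T-g_i)\le\mathbb E\sup_\theta\sum_i(g_i'-g_i)=\mathbb E\sup_\theta\sum_i\xi_i(g_i'-g_i)\le2\,\mathbb E\sup_\theta\sum_i\xi_ig_i .
$$
Condition on the noise. By symmetry, $u_q$ is $L$-Lipschitz on $\mathcal X_0^2$ for the $\ell_1$ norm of $\mathbb R^{2d}$. So Lemma 1 applies with $c=0$ and
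$$
v_i(\theta)=2dL\,\big(G_\theta(z_{2i-1}),G_\theta(z_{2i})\big)\in\mathbb R^{2d}.
$$
For each coordinate $\ell$, the numbers $v_{1\ell},\dots,v_{m\ell}$ are $2dL$ times the values of an admissible real-valued network at $m$ fixed points. By Lemma 2,
$$
\mathbb E_\xi\sup_\theta\sum_i\xi_ig_i\le\sum_{\ell=1}^{2d}\mathbb E_\zeta\sup_\theta\sum_i\zeta_{i\ell}v_{i\ell}\le4d^2LR\sqrt{6Dm}.
$$
Hence $\mathbb E\Delta\le8d^2LR\sqrt{18D/n}\le\eta$.

Changing one $z_i$ moves $U(\theta)$ by at most $2b/n$, uniformly in $\theta$. The same therefore holds for $U(\hat\theta)=\min_\theta U(\theta)$ and for $\Delta$.

For (1), take expectations in $T(\theta^*)-\Delta\le U(\hat\theta)\le U(\theta^*)$ to obtain
$$
T(\theta^*)-\eta\le\mathbb E\,U(\hat\theta)\le T(\theta^*).
$$
Then apply Lemma 3 to $U(\hat\theta)$ and to $-U(\hat\theta)$ with $\gamma=b$.

For (2), the inequality $U(\hat\theta)\le U(\theta^*)$ gives
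$$
T(\hat\theta)-T(\theta^*)\le\Delta+U(\theta^*)-T(\theta^*).
$$
The right side has mean at most $\eta$, and Lemma 3 applies to it with $\gamma=2b$. ∎

**Remark.** The coefficient of $\epsilon$ must depend on the scale of the kernel. Take $d=1$, $q(x)\propto1/\cosh x$ and a constant kernel $k\equiv\kappa>0$, so that $u_q(x,x')=\kappa\tanh x\tanh x'$. Let $\Theta$ contain only $G(z)=z$, with $z$ uniform on $[0,1]$. By the central limit theorem, $\sqrt n(U-T)$ converges in law to $N(0,s^2)$, where $s>0$ is proportional to $\kappa$. A bound $C/\sqrt n+5\epsilon$ with failure probability $3e^{-n\epsilon^2/2}$, applied at $\epsilon=t/\sqrt n$, would give
$$
\mathbb P\big(|N(0,s^2)|>C+5t\big)\le3e^{-t^2/2}\qquad\text{for all }t>0.
$$
This fails once $s>5$. The original statement must therefore be read with a normalization, such as the one its proof uses, and Theorem 1 covers every scale.
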